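# Trajectory Length of Dynamical Systems for Equilibrium Problems: An Exponential Gap between Strong Monotonicity and Strong Pseudo-Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Rescaling time changes the convergence rate of a dynamical system, but not the length of its trajectories. We ask how small this length can be, relative to the initial distance from the solution, for equilibrium problems that satisfy Antipin's Lipschitz condition and have condition number $\kappa$. We show that one second order system, driven by the resolvent, has relative length $O(\sqrt{\ln\kappa})$ under strong monotonicity and $O(\sqrt\kappa)$ under strong pseudo-monotonicity. A linearly convergent discrete version obeys bounds of the same order. Our main result is a lower bound for every convergent system that uses only local information, whatever its order, memory or coefficients. For unconstrained variational inequalities in dimension at least $\kappa$, the worst relative length is $\Omega(\sqrt{\ln\kappa})$ in the first case and $\Omega(\sqrt{\kappa/\ln\kappa})$ in the second. Thus the proposed system is optimal in order on the first class and within a factor $O(\sqrt{\ln\kappa})$ of optimal on the second. The two classes are exponentially far apart.

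**Keywords** Dynamical system · Equilibrium problem · Pseudo-monotonicity · Trajectory length · Lower complexity bound

**Mathematics Subject Classification** 47J20 · 49J40 · 90C33 · 90C60

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The bifunction $f:C\times C\to\mathbb R$ vanishes on the diagonal and is convex and lower semicontinuous in its second argument. The equilibrium problem $EP(f,C)$ asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C.$$
Minimization, saddle point and Nash equilibrium problems all have this form [3,4]. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality $VI(F,C)$.

Continuous time methods for $EP(f,C)$ have been built on the map
$$\psi_\lambda(x)=\operatorname{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad\lambda>0.$$
Vuong and Strodiot [20] studied a first order system driven by $x-\psi_\lambda(x)$. Following the treatment of variational inequalities in [19], Vinh, Tran and Vuong [18] considered
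$$\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\big(x(t)-\psi_\lambda(x(t))\big)=0.\tag{1}$$
They proved exponential convergence under strong pseudo-monotonicity and a Lipschitz-type condition.

This raises three questions. Is (1) better than the first order system? How good can any dynamical system be? Is anything lost when strong monotonicity is weakened to strong pseudo-monotonicity?

A rate in $t$ cannot answer them. If $x(t)$ solves (1), then $x(ct)$ solves a system of the same form, and suitable flows even terminate at any prescribed time [21]. Muehlebach and Jordan [16] deal with this, for minimization, by normalizing time within a class of differential equations. We use instead the *length* of the trajectory, which is the time needed at unit speed. In a Cournot market it is the total adjustment of production on the way to equilibrium. Length is also the measure under which polynomial differential equations characterize polynomial time computation [7].

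Length has been studied mainly for particular dynamics, above all the gradient flow [5,12,15]. Gupta, Balakrishnan and Ramdas [12] record the bound $O(\sqrt\kappa)$ for this flow on strongly convex functions with condition number $\kappa$. They also prove that $\sqrt{\ln\kappa}$ is its exact worst-case order on quadratics. Lower bounds on the movement of arbitrary online algorithms are known for chasing convex bodies [9,11], where no operator or condition number is present. We know of no earlier lower bound on length for arbitrary dynamical systems on the classes considered here.

In this paper we answer the three questions in terms of length. Let $L$ be the constant in Antipin's Lipschitz condition, let $\delta$ be the modulus of (pseudo-)monotonicity, and put $\kappa=L/\delta$. The table gives bounds on the length divided by $\|x(0)-x^*\|$. The lower bounds hold for $\dim H\ge\kappa\ge2$, with an absolute constant $c>0$. They apply to all convergent systems that are local in the sense of Definition 3.

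| Class | Every local system, worst case | System (8), every problem |
|---|---|---|
| strongly monotone | $\ge c\sqrt{\ln\kappa}$ | $\le\sqrt{3\ln(2\kappa+2)}$ |
| strongly pseudo-monotone | $\ge c\sqrt{\kappa/\ln\kappa}$ | $\le33\sqrt\kappa$ |
| quasi-strongly monotone | $\ge c\sqrt\kappa$ | $\le33\sqrt\kappa$ |

A factor of order $\sqrt{\ln\kappa}$ remains open in the second row. By comparison, system (1) needs relative length $\kappa$ on a strongly monotone affine problem, for every choice of nonnegative coefficients.

Iteration counts do not reveal the gap between the first two rows. All three classes can be solved to relative accuracy $\eta$ in $O(\kappa\ln(1/\eta))$ steps (Theorem 3). This is already the order of the known lower bound for strongly monotone problems [22].

The main new ingredient is an explicit strongly pseudo-monotone operator that hides $N$ signs one behind another and has condition number $O(N\ln N)$. The system giving the upper bounds belongs to a known family: it is an anchored flow [14,17], written as a second order equation of the type studied in [6].

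Section 2 fixes the problem classes and the notion of a local system. Section 3 shows the limitation of (1) and introduces system (8). Its convergence and length are analyzed in Section 4, and a discrete version in Section 5. Section 6 proves the lower bounds.

## 2 Preliminaries

We refer to [2] for standard facts of convex analysis. Fix $0<\delta\le L$ and let $\kappa=L/\delta$. We always assume that $EP(f,C)$ has a solution $x^*$ and that $f$ satisfies Antipin's condition [1]:
$$|f(x,y)-f(x,z)-f(u,y)+f(u,z)|\le L\|x-u\|\|y-z\|\quad\forall u,x,y,z\in C.\tag{2}$$
This is the condition from which [18] derives the Lipschitz continuity of $\psi_\lambda$. It is stronger than the Lipschitz-type condition used there for convergence. For $VI(F,H)$ it says exactly that $F$ is $L$-Lipschitz.

**Definition 1** Such a problem belongs to the class

(a) $\mathcal M$ (strongly monotone) if $f(x,y)+f(y,x)\le-\delta\|x-y\|^2$ for all $x,y\in C$;

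(b) $\mathcal P$ (strongly pseudo-monotone) if $f(x,y)\ge0$ implies $f(y,x)\le-\delta\|x-y\|^2$, for all $x,y\in C$;

(c) $\mathcal Q$ (quasi-strongly monotone) if $f(y,x^*)\le-\delta\|y-x^*\|^2$ for all $y\in C$.

Clearly $\mathcal M\subset\mathcal P\subset\mathcal Q$, and in $\mathcal Q$ the solution is unique. If $\mathcal K$ is one of these classes, we write $F\in\mathcal K$ when $VI(F,H)$ belongs to $\mathcal K$.

**Definition 2** The length of a continuous curve $x:[0,+\infty)\to H$ is
$$\ell(x)=\sup\Big\{\sum_{j=1}^m\|x(t_j)-x(t_{j-1})\|:\ m\ge1,\ 0\le t_0\le\dots\le t_m\Big\}.$$
For a locally absolutely continuous curve, $\ell(x)=\int_0^\infty\|\dot x(t)\|dt$.

We fix a starting point $x_0\in C$ and write $R=\|x_0-x^*\|$. A system that knew the whole problem could move straight to $x^*$, so a lower bound must specify what a system can see. Our hard problems are unconstrained variational inequalities, and it suffices to do this for them.

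**Definition 3** A *local system* on $\mathcal K$ assigns to each $F\in\mathcal K$ a continuous curve $x_F:[0,+\infty)\to H$ with $x_F(0)=x_0$, subject to the following rule. If $F,\tilde F\in\mathcal K$ coincide on an open set containing the closed balls
$$\bar B\big(x_F(s),\ \|F(x_F(s))\|/L\big),\qquad0\le s\le t,$$
then $x_{\tilde F}=x_F$ on $[0,t]$. The system is *convergent* if $x_F(t)$ tends to the solution for every $F\in\mathcal K$.

*Remark 1* The definition covers uniquely solvable differential equations of any order that use $F$ and its derivatives along the past trajectory. Their coefficients may depend on $\delta$, $L$, time and the whole history. The balls also allow evaluations of extragradient type, such as $F(x-\lambda F(x))$ with $\lambda\le1/L$. Iterative methods are covered by joining their successive evaluation points by segments.

## 3 A second order dynamical system

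For $F\in\mathcal Q$, the flow $\dot x=-F(x)$ satisfies $\|\dot x(t)\|\le L\|x(t)-x^*\|\le LRe^{-\delta t}$. Its length is therefore at most $\kappa R$. In the worst case, system (1) does no better.

**Proposition 1** *Let $\dim H\ge3$ and $x_0,v_0\in H$. There is an affine $F\in\mathcal M$, with $R>0$, that has the following property. Let $\lambda>0$ and $c\ge0$, and let $\alpha,\beta$ be locally integrable with $\beta\ge0$. If the solution of (1) with $x(0)=x_0$ and $\dot x(0)=v_0-cF(x_0)$ converges to $x^*$, then $\ell(x)\ge\kappa R$.*

*Proof* Take a two-dimensional subspace $E\perp v_0$ and identify it with $\mathbb C$. Choose $x^*$ with $0\ne x_0-x^*\in E$, and $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=\delta$ and $|\zeta|=L$. Let $F(x)=A(x-x^*)$, where $A$ is multiplication by $\zeta$ on $E$ and by $\delta$ on $E^\perp$.

The component $z$ of $x-x^*$ in $E$ satisfies $\ddot z+\alpha\dot z+\lambda\beta\zeta z=0$ and $\dot z(0)=-c\zeta z(0)$. With $p(t)=\exp\int_0^t\alpha$, we have
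$$\frac d{dt}(p\dot z\bar z)=p|\dot z|^2-\zeta\lambda p\beta|z|^2.$$
Hence $\dot z\bar z=P-\zeta Q$ for some functions $P,Q\ge0$.

Put $s=-\operatorname{Re}(\dot z\bar z)$, so that $s\le\delta Q$. Whenever $s>0$,
$$|\dot z\bar z|^2=s^2+(L^2-\delta^2)Q^2\ge\kappa^2s^2.$$
Thus $|\dot z|\ge-\kappa\frac d{dt}|z|$ almost everywhere. Integrating gives $\ell(x)\ge\ell(z)\ge\kappa R$. ∎

To obtain shorter trajectories we add a damping term and replace $\psi_\lambda$ by the resolvent of $f$ (see [10] for the monotone case). From now on,
$$\lambda=\frac1{2L},\qquad\mu=\frac1{1+2\kappa}.$$

**Lemma 1** *For each $x\in H$ there is a unique $z=J(x)\in C$ such that*
$$\lambda f(z,y)\ge\langle x-z,y-z\rangle\quad\forall y\in C.\tag{3}$$
*The map $J$ is $2$-Lipschitz. Put $G(x)=x-J(x)$. In the class $\mathcal Q$, for all $x\in H$,*
$$\|J(x)-x^*\|\le(1-\mu)\|x-x^*\|,\qquad\|J(x)-x^*\|^2+\|G(x)\|^2\le\|x-x^*\|^2,\tag{4}$$
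$$\langle G(x),x-x^*\rangle\ge\max\{\|G(x)\|^2,\ \mu\|x-x^*\|^2\}.\tag{5}$$
*In the class $\mathcal M$, the map $J$ is $(1-\mu)$-Lipschitz, and hence $G$ is $\mu$-strongly monotone.*

*Proof* For $u\in C$, let $z=\Psi(u,x)$ minimize $\lambda f(u,\cdot)+\frac12\|\cdot-x\|^2$ over $C$. This point is characterized by
$$\lambda(f(u,y)-f(u,z))\ge\langle x-z,y-z\rangle\quad\forall y\in C.$$
Let $z'=\Psi(u',x')$. Testing each characterization at the other point and adding gives
$$\|z-z'\|^2\le\langle x-x',z-z'\rangle+\lambda\big[f(u,z')-f(u,z)+f(u',z)-f(u',z')\big].\tag{6}$$
By (2), $\|z-z'\|\le\|x-x'\|+\frac12\|u-u'\|$. So $\Psi(\cdot,x)$ is a contraction of $C$, and its fixed point is $2$-Lipschitz in $x$. Being a fixed point is equivalent to (3).

In $\mathcal Q$, taking $y=x^*$ in (3) gives
$$\langle G(x),J(x)-x^*\rangle\ge\lambda\delta\|J(x)-x^*\|^2.$$
Since $x-x^*=G(x)+(J(x)-x^*)$ and $(1+\lambda\delta)^{-1}=1-\mu$, this yields (4) and the first bound in (5). The second bound follows from (4) and
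$$\langle G(x),x-x^*\rangle=\|x-x^*\|^2-\langle J(x)-x^*,x-x^*\rangle.$$

In $\mathcal M$, apply (6) with $u=z=J(x)$ and $u'=z'=J(x')$. It gives $(1+\lambda\delta)\|z-z'\|\le\|x-x'\|$. ∎

The map $J$ is implicit. However, for $x\in C$ the iteration $u\mapsto\Psi(u,x)$, started at $x$, has first step $\psi_\lambda(x)$ and converges to $J(x)$ with ratio $1/2$.

Define
$$\varepsilon(t)=\frac{\mu}{(1+\mu)e^{\mu t/2}-1},\qquad\beta(t)=\frac{\varepsilon(t)+\mu}2,\qquad\alpha(t)=\beta(t)+\varepsilon(t).\tag{7}$$
Then $\varepsilon(0)=1$ and $\dot\varepsilon=-\beta\varepsilon$, and $\varepsilon$ decreases to zero. We consider the system
$$\begin{cases}\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)G(x(t))+\dfrac d{dt}G(x(t))=0,\\ x(0)=x_0,\quad\dot x(0)=-G(x_0).\end{cases}\tag{8}$$
A *strong global solution* is a curve such that $x$ and $\dot x$ are locally absolutely continuous, the initial conditions hold, and the equation holds almost everywhere.

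**Theorem 1** *Under (2), system (8) has a unique strong global solution. It stays in $C$ and satisfies*
$$\dot x(t)+G(x(t))+\varepsilon(t)(x(t)-x_0)=0.\tag{9}$$
*On each of the three classes, (8) defines a local system.*

*Proof* Let $u(t)$ be the left side of (9). By (7), the equation in (8) reads $\dot u+\beta u=0$, and the initial conditions give $u(0)=0$. So (8) is equivalent to (9) with $x(0)=x_0$. As $G$ is Lipschitz, (9) has a unique global solution, and its derivative is locally Lipschitz.

Write (9) as $\dot x+(1+\varepsilon)x=J(x)+\varepsilon x_0$. Variation of constants expresses $x(t)$ as a weighted mean of $x_0$ and the points $J(x(s))$, $s\le t$. Hence $x(t)\in C$.

For $VI(F,H)$, the point $z=J(x)$ is the unique solution of $z=x-\lambda F(z)$. It satisfies $\|z-x\|\le\lambda\|F(x)\|+\frac12\|z-x\|$, that is, $\|z-x\|\le\|F(x)\|/L$. If $\tilde F$ is as in Definition 3, the two resolvents therefore agree along $x_F$ on $[0,t]$. Uniqueness for (9) gives locality. ∎

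## 4 Global exponential convergence and length

The weighted velocity estimate in part (ii) below is of the kind obtained in [6] for vanishing damping.

**Theorem 2** *Let $x$ be the solution of (8).*

*(i) In the class $\mathcal Q$, and in particular in $\mathcal P$,*
$$\|x(t)-x^*\|\le2Re^{-\mu t/2}\quad\forall t\ge0,\qquad\ell(x)\le33\sqrt\kappa\,R.$$

*(ii) In the class $\mathcal M$, also $\ell(x)\le\sqrt{3\ln(2\kappa+2)}\,R$.*

*Proof* (i) Put $r(t)=\|x(t)-x^*\|$ and $g(t)=G(x(t))$. We have $\langle x-x_0,x-x^*\rangle\ge r^2-Rr$. So (9) and (5) give
$$\frac12\frac d{dt}r^2\le-\max\{\|g\|^2,\mu r^2\}+\varepsilon(Rr-r^2).\tag{10}$$
In particular, $\dot r\le\varepsilon R-(\varepsilon+\mu)r$ almost everywhere.

The constant $R$ is a supersolution of this inequality. So is
$$\bar r=\frac{\varepsilon R}{\beta}=\frac{2R}{1+\mu}e^{-\mu t/2},$$
because $\varepsilon R-(\varepsilon+\mu)\bar r=-\beta\bar r\le-\frac\mu2\bar r$. Both are at least $R$ at $t=0$. Hence
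$$r\le R,\qquad r\le\varepsilon R/\beta\le2Re^{-\mu t/2}.\tag{11}$$

The weight $\varepsilon^{-1/2}$ has derivative $\frac\beta2\varepsilon^{-1/2}$. Using (10) and $\beta r\le\varepsilon R$, we obtain
$$\frac d{dt}\Big(\frac{r^2}{2\sqrt\varepsilon}\Big)+\frac{\|g\|^2}{\sqrt\varepsilon}\le\sqrt\varepsilon\Big(\frac54Rr-r^2\Big)\le\frac12\sqrt\varepsilon R^2.$$
The substitution $s=\varepsilon(t)$ gives
$$\int_0^\infty\sqrt\varepsilon\,dt=\int_0^1\frac{2\,ds}{\sqrt s\,(s+\mu)}\le I:=\frac{2\pi}{\sqrt\mu}.$$
Therefore
$$\int_0^\infty\varepsilon^{-1/2}\|g\|^2dt\le\tfrac12(1+I)R^2\le IR^2.$$
The Cauchy–Schwarz inequality now yields $\int_0^\infty\|g\|dt\le IR$.

By (9), (11) and $\varepsilon\le1$, we have $\|\dot x\|\le\|g\|+2R\sqrt\varepsilon$. Since $1/\mu\le3\kappa$,
$$\ell(x)\le3IR\le6\pi\sqrt{3\kappa}\,R\le33\sqrt\kappa\,R.$$

(ii) Differentiating (9) gives, almost everywhere,
$$\ddot x+\dot g+\varepsilon\dot x+\dot\varepsilon(x-x_0)=0.$$
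By Lemma 1, $\langle\dot g,\dot x\rangle\ge\mu\|\dot x\|^2$. Let $m=-1/\dot\varepsilon=2/(\varepsilon(\varepsilon+\mu))$. Taking the inner product with $2m\dot x$, we get
$$m\frac d{dt}\|\dot x\|^2+2m(\varepsilon+\mu)\|\dot x\|^2\le\frac d{dt}\|x-x_0\|^2.$$
Since $\dot m=(\varepsilon+\mu/2)m\le(\varepsilon+\mu)m=2/\varepsilon$, it follows that
$$\frac d{dt}\big(m\|\dot x\|^2\big)+\frac2\varepsilon\|\dot x\|^2\le\frac d{dt}\|x-x_0\|^2.$$

Here $m(0)\le2$, $\|\dot x(0)\|\le R$ by (4), and $\|x(t)-x_0\|\to R$ by (i). Hence $\int_0^\infty\frac2\varepsilon\|\dot x\|^2dt\le3R^2$. Moreover,
$$\int_0^\infty\frac\varepsilon2\,dt=\int_0^1\frac{ds}{s+\mu}=\ln(2\kappa+2).$$
The Cauchy–Schwarz inequality completes the proof. ∎

## 5 Linear convergence of a discrete system

A discrete counterpart of (9) is a restarted Halpern iteration [14]. Put $K=\lceil4/\mu\rceil\le13\kappa$. A *cycle* with anchor $a$ is
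$$y_1=a,\qquad y_{k+1}=\frac2{k+2}a+\frac k{k+2}J(y_k),\quad k=1,\dots,K.\tag{12}$$
The first anchor is $x_0$, and the last point of each cycle is the next anchor. Eliminating $a$ gives an inertial scheme with the same terms as (8). For $k\ge2$,
$$y_{k+1}=y_k+\frac{k-1}{k+2}(y_k-y_{k-1})-\frac1{k+2}G(y_k)-\frac{k-1}{k+2}\big(G(y_k)-G(y_{k-1})\big).$$

**Theorem 3** *In the class $\mathcal Q$, every iterate produced after $j$ complete cycles is within $2^{-j}R$ of $x^*$. The polygon through all iterates has length at most $13\sqrt K\,R$. In the class $\mathcal M$, its length is also at most $5\sqrt{1+\ln K}\,R$.*

*Proof* Consider one cycle. Put $\rho=\|a-x^*\|$, $r_k=\|y_k-x^*\|$ and $d_k=y_{k+1}-y_k$. By (4), $r_k\le\rho$ and
$$(k+1)r_{k+1}\le2\rho+(1-\mu)kr_k.$$
By induction $kr_k\le2\rho/\mu$, so $r_{K+1}\le\rho/2$. This proves the first claim.

The convex function $y\mapsto\|y-x^*\|^2+\|y-y_k\|^2$ is at most $r_k^2$ at $J(y_k)$, by (4). It is at most $5\rho^2$ at $a$. Hence
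$$(k+2)(r_{k+1}^2+\|d_k\|^2)\le kr_k^2+10\rho^2.$$
Dividing by $\sqrt k$ gives
$$\sqrt{k+1}\,r_{k+1}^2+\sqrt k\,\|d_k\|^2\le\sqrt k\,r_k^2+10\rho^2/\sqrt k.$$
Since $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, summation yields $\sum_k\sqrt k\|d_k\|^2\le21\sqrt K\rho^2$. By the Cauchy–Schwarz inequality, $\sum_k\|d_k\|\le\sqrt{42K}\rho$. The values of $\rho$ over all cycles sum to at most $2R$, which proves the second claim.

In $\mathcal M$, translate so that $a=0$. For $k\ge2$,
$$J(y_k)-J(y_{k-1})=\frac{k+2}kd_k-\frac2{k(k-1)}y_k,$$
and this vector has norm at most $\|d_{k-1}\|$. Square this inequality, discard the term in $\|y_k\|^2$, and multiply by $k^2(k-1)/(k+2)$. Put $E_k=k(k+1)\|d_k\|^2$ and use $2\langle d_k,y_k\rangle=\|y_{k+1}\|^2-\|y_k\|^2-\|d_k\|^2$. The result is
$$E_k-\frac k{k+2}E_{k-1}\le2\big(\|y_{k+1}\|^2-\|y_k\|^2\big).$$
As $E_1=2\|y_2\|^2$ and $\|y_{K+1}\|\le3\rho/2$, summing gives
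$$\sum_{k=1}^Kk\|d_k\|^2\le E_K+\sum_{k=1}^{K-1}\frac{2E_k}{k+3}\le\frac92\rho^2.$$
Thus $\sum_k\|d_k\|\le\rho\sqrt{\frac92(1+\ln K)}$. Summing over the cycles proves the last claim. ∎

## 6 Lower bounds for all local systems

We now prove the main result.

**Theorem 4** *Let $N\ge3$ be an integer and $\dim H\ge N$. Suppose that one of the following holds:*

*(i) $\mathcal K=\mathcal P$ and $\kappa\ge64N\ln N$;*

*(ii) $\mathcal K=\mathcal Q$ and $\kappa\ge64N$;*

*(iii) $\mathcal K=\mathcal M$ and $\kappa\ge64N\,16^N$.*

*Then there is a family of $2^N$ operators in $\mathcal K$ such that, for every convergent local system on $\mathcal K$, the average of $\ell(x_F)/R$ over the family is at least $\sqrt N/24$.*

The family does not depend on the system. The bound therefore also holds for the worst-case expected length of a randomized system.

By translation we take $x_0=0$. Fix orthonormal vectors $e_1,\dots,e_N$. For $\sigma\in\{-1,1\}^N$ put $b_i=\sigma_ie_i$. The next lemma adapts the hypercube argument of Friedman and Linial [11].

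**Lemma 2** *Let $F_\sigma$, $\sigma\in\{-1,1\}^N$, satisfy the definition of $\mathcal K$ with constants $\delta_0,L_0$ such that $L_0/\delta_0\le\kappa$. Assume that:*

*(a) if $\sigma$ and $\sigma'$ agree in their first $k\ge1$ entries, then $F_\sigma=F_{\sigma'}$ on $\{x:\langle x,b_k\rangle\le1\}$;*

*(b) $\|F_\sigma(x)\|\le L_0/4$ whenever $\|x\|\le N$;*

*(c) the zero $x^*_\sigma$ of $F_\sigma$ satisfies $\|x_\sigma^*\|\le4\sqrt N$ and $\langle x^*_\sigma,b_i\rangle\ge1$ for all $i\le N$.*

*Then the conclusion of Theorem 4 holds for the operators $(L/L_0)F_\sigma$.*

*Proof* These operators belong to $\mathcal K$. Let $x_\sigma$ denote their trajectories. For $1\le k\le N$, let $T_k$ be the first time at which
$$\|x_\sigma(t)\|\ge N\qquad\text{or}\qquad\min_{i\le k}\langle x_\sigma(t),b_i\rangle\ge\tfrac12.$$
These times are positive and nondecreasing in $k$. They are finite by (c) and convergence.

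For $t\le T_k$ we have $\|x_\sigma(t)\|\le N$, and $\langle x_\sigma(t),b_i\rangle\le\frac12$ for some $i\le k$. By (b), the balls in Definition 3 have radius at most $\frac14$ up to time $T_k$. So they lie in the open set
$$\bigcup_{i\le k}\{x:\langle x,b_i\rangle<1\}.$$
By (a), the operator on this set depends only on $\sigma_1,\dots,\sigma_k$. By locality, the same is true of $T_k$ and $x_\sigma(T_k)$.

Draw $\sigma$ uniformly at random. Let $Z$ count the indices $1\le k<N$ with $\langle x_\sigma(T_k),b_{k+1}\rangle\le0$. The sign $\sigma_{k+1}$ is independent of $x_\sigma(T_k)$, so $\mathbb EZ\ge(N-1)/2$.

If the trajectory ever reaches norm $N$, then $\ell(x_\sigma)\ge N\ge Z/2$. Otherwise $\langle x_\sigma(T_{k+1}),b_{k+1}\rangle\ge\frac12$ for every $k<N$. Each counted index then contributes length at least $\frac12$ on $[T_k,T_{k+1}]$. In both cases $\ell(x_\sigma)\ge Z/2$, and hence
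$$\mathbb E\,\frac{\ell(x_\sigma)}{\|x_\sigma^*\|}\ge\frac{N-1}{16\sqrt N}\ge\frac{\sqrt N}{24}.\qquad∎$$

It remains to construct three families. The first two have a common form. Given smooth nonnegative functions $a_1,\dots,a_N$ on $H$ (class $C^1$ suffices), let $S_k=a_1+\dots+a_k$ and $S_0=0$. Set
$$p_k=\min\{1,S_k\}-\min\{1,S_{k-1}\}\quad(k\le N),\qquad p_{N+1}=1-\min\{1,S_N\}.$$
In words, a unit mass is handed out in order of priority. Index $k$ receives $a_k$ as long as the supply lasts, and index $N+1$ receives what is left. Define
$$F_\sigma(x)=\frac x{4N}-\sum_{k=1}^{N+1}p_k(x)\,b_k,\qquad b_{N+1}=\frac1N\sum_{i=1}^Nb_i.\tag{13}$$

Let $k(x)$ be the first index with $S_k(x)\ge1$, and let $k(x)=N+1$ if there is none. Along a segment parametrized with unit speed, $\min\{1,S_j\}$ has derivative $S_j'\mathbf 1_{\{S_j<1\}}$ almost everywhere. With $k=k(x)$, we therefore have almost everywhere
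$$p_i'=a_i'\ \ (i<k),\qquad p_k'=-\sum_{i<k}a_i',\qquad p_i'=0\ \ (i>k).$$
Since $\|b_i\|\le1$ for all $i$, it follows that
$$\|F_\sigma'\|\le\frac1{4N}+2\sum_{i<k(x)}|a_i'|,\qquad\text{where}\quad\sum_{i<k(x)}a_i<1.\tag{14}$$

**Problem 1 (strongly pseudo-monotone).** Let $\Lambda=\ln N>1$. In (13) take
$$a_i=e^{\Lambda h_i},\qquad h_i(x)=1-\langle x,b_i\rangle+\frac{\|x\|^2}{8N}.$$
We define $h_{N+1}$ by the same formula.

**Proposition 2** *These operators are strongly pseudo-monotone on $H$ with modulus $\delta_0=1/(8N)$ and Lipschitz with constant $L_0=8\ln N$. They satisfy (a)–(c).*

*Proof* We begin with pseudo-monotonicity. For a nonzero $w\in\mathbb R_+^{N+1}$, put
$$\Phi_w(y)=\frac1\Lambda\ln\sum_{i=1}^{N+1}w_ie^{\Lambda h_i(y)}.$$
This function is nondecreasing in $w$. Moreover, $\Phi_w-\delta_0\|\cdot\|^2$ is convex, being a log-sum-exp of affine functions.

To each $x$ attach the weights $w_i(x)=p_i(x)e^{-\Lambda h_i(x)}$. With $w=w(x)$ held fixed,
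$$\Phi_w(x)=0,\qquad\nabla\Phi_w(x)=\sum_ip_i(x)\nabla h_i(x)=F_\sigma(x).$$
Strong convexity gives
$$\Phi_{w(x)}(y)\ge\langle F_\sigma(x),y-x\rangle+\delta_0\|y-x\|^2\quad\forall x,y\in H.\tag{15}$$

The vector $w(x)$ has the form $(1,\dots,1,\theta,0,\dots,0)$, with $\theta>0$ in position $k(x)$. Also $\theta\le1$ unless $k(x)=N+1$. Consequently, *any two vectors $w(x)$ and $w(y)$ are comparable coordinatewise.*

Suppose that $x\ne y$ and $\langle F_\sigma(x),y-x\rangle\ge0$. By (15), $\Phi_{w(x)}(y)>0=\Phi_{w(y)}(y)$. This excludes $w(x)\le w(y)$, so $w(y)\le w(x)$. Using (15) with $x$ and $y$ exchanged,
$$\langle F_\sigma(y),x-y\rangle+\delta_0\|x-y\|^2\le\Phi_{w(y)}(x)\le\Phi_{w(x)}(x)=0.$$
This is strong pseudo-monotonicity.

Next we bound the Lipschitz constant. If $i<k(x)$, then $h_i(x)<0$, which forces $\|x\|<8N$. Hence $\|\nabla h_i(x)\|\le3$ and $|a_i'|\le3\Lambda a_i$. By (14), $F_\sigma$ is Lipschitz with constant $\frac1{4N}+6\Lambda\le L_0$.

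If $\langle x,b_k\rangle\le1$, then $a_k(x)\ge1$, and so $p_j(x)=0$ for $j>k$. The remaining terms of (13) involve only $\sigma_1,\dots,\sigma_k$. This proves (a).

For $\|x\|\le N$ we have $\|F_\sigma(x)\|\le\frac54$, which gives (b).

Finally, let $x_\sigma^*=4\sum_{i\le N}b_i$. At this point $h_i=-1$, so $a_i=p_i=1/N$ for $i\le N$, and $p_{N+1}=0$. Thus $F_\sigma(x_\sigma^*)=0$, and (c) holds. ∎

**Problem 2 (quasi-strongly monotone).** In (13) take $a_i(x)=\max\{0,2-\langle x,b_i\rangle\}^2$.

**Proposition 3** *These operators are quasi-strongly monotone with modulus $\delta_0=1/(8N)$ and Lipschitz with constant $L_0=8$. They satisfy (a)–(c).*

*Proof* Properties (a) and (b) follow as in Proposition 2. At $x^*=4\sum_{i\le N}b_i$ we have $p_{N+1}=1$, so $F_\sigma(x^*)=0$ and (c) holds.

By the Cauchy–Schwarz inequality,
$$\sum_{i<k(x)}|a_i'|\le2\Big(\sum_{i<k(x)}a_i\Big)^{1/2}\le2.$$
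So (14) gives the Lipschitz bound.

Now write
$$F_\sigma(x)=\frac{x-x^*}{4N}+\sum_{i\le N}p_i(x)(b_{N+1}-b_i),\qquad s=\frac{\|x-x^*\|}{\sqrt N}.$$
For $i\le N$, the inequality $p_i(x)>0$ implies $\langle b_i,x^*-x\rangle>2$. Also $|\langle b_{N+1},x-x^*\rangle|\le s$. Therefore
$$\langle F_\sigma(x),x-x^*\rangle\ge\frac{s^2}4-\max\{0,s-2\}\ge\frac{s^2}8=\delta_0\|x-x^*\|^2.\qquad∎$$

**Problem 3 (strongly monotone).** Here we smooth a maximum of affine functions, a standard device in lower bounds for local oracles [13]. Let
$$g_\sigma(x)=\max\Big\{0,\ \max_{i\le N}\big(|\langle x,e_i\rangle|-4\big),\ \max_{i\le N}16^{-i}\big(4-\langle x,b_i\rangle\big)\Big\}.$$
Let $\hat g_\sigma(x)=\min_y\{g_\sigma(y)+\frac12\|y-x\|^2\}$ be its Moreau envelope, and let $y_\sigma(x)$ be the minimizer. Set
$$F_\sigma(x)=\nabla\hat g_\sigma(x)+\delta_0x,\qquad\delta_0=\frac{16^{-N}}{8N}.$$

**Proposition 4** *These operators are strongly monotone with modulus $\delta_0$ and Lipschitz with constant $L_0=8$. They satisfy (a)–(c).*

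*Proof* The function $g_\sigma$ is convex and $1$-Lipschitz. Hence $\nabla\hat g_\sigma(x)=x-y_\sigma(x)$ is monotone, $1$-Lipschitz and of norm at most $1$. This proves the first sentence and (b).

If $\langle y,b_k\rangle\le3$, the $k$-th term of the last maximum is at least $16^{-k}$. For $j>k$,
$$16^{-j}(4-\langle y,b_j\rangle)\le\tfrac12\,16^{-k}+\tfrac12\max\{0,|\langle y,e_j\rangle|-4\}.$$
So on this half-space the terms with $j>k$ can be deleted from the last maximum, and $g_\sigma$ depends only on $\sigma_1,\dots,\sigma_k$. If $\langle x,b_k\rangle\le1$, the minimization defining $y_\sigma(x)$ can be restricted to $\bar B(x,1)$, which lies in that half-space. This proves (a).

The zero $x^*$ of $F_\sigma$ minimizes $\hat g_\sigma+\frac{\delta_0}2\|\cdot\|^2$. The nonnegative function $\hat g_\sigma$ vanishes at $4\sum_{i\le N}b_i$. Comparing with this point gives
$$\|x^*\|\le4\sqrt N,\qquad\hat g_\sigma(x^*)\le8N\delta_0=16^{-N}.$$
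If $\langle x^*,b_i\rangle<1$ for some $i$, then $\langle y_\sigma(x^*),b_i\rangle\le2$. This would give $\hat g_\sigma(x^*)\ge2\cdot16^{-N}$, a contradiction. Thus (c) holds. ∎

*Proof of Theorem 4* In Problems 1, 2 and 3, the ratio $L_0/\delta_0$ equals $64N\ln N$, $64N$ and $64N\,16^N$, respectively. Apply Lemma 2. ∎

Let $\operatorname{Len}(\mathcal K)$ be the infimum, over convergent local systems on $\mathcal K$, of
$$\sup\{\ell(x_F)/R:\ F\in\mathcal K,\ R>0\}.$$

**Corollary 1** *There is an absolute constant $c>0$ such that, whenever $\dim H\ge\kappa\ge2$,*
$$\begin{aligned}c\sqrt{\ln\kappa}&\le\operatorname{Len}(\mathcal M)\le\sqrt{3\ln(2\kappa+2)},\\ c\sqrt{\kappa/\ln\kappa}&\le\operatorname{Len}(\mathcal P)\le33\sqrt\kappa,\\ c\sqrt\kappa&\le\operatorname{Len}(\mathcal Q)\le33\sqrt\kappa.\end{aligned}$$

*Proof* The upper bounds follow from Theorems 1 and 2. For the lower bounds, take the largest $N$ allowed by the condition on $\kappa$ in Theorem 4. If no $N\ge3$ is allowed, then $\kappa$ is bounded by an absolute constant, and the trivial bound $\ell\ge R$ suffices. ∎

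The last two remarks show that the lower bound for $\mathcal P$ needs both a large dimension and operators that are not gradients.

*Remark 2* Let $H=\mathbb R^n$ with $n\ge2$. By [9], for nested convex bodies $D_1\supset D_2\supset\cdots$ revealed one at a time, there is an online choice of points $x_k\in D_k$ with
$$\sum_{k=1}^T\|x_k-x_{k-1}\|\le c'\sqrt{n\ln n}\ \operatorname{dist}(x_0,D_T)\quad\forall T,$$
where $c'$ is an absolute constant. For a problem in $\mathcal Q$, take
$$D_0=\bar B(x_0,2\|G(x_0)\|/\mu),\qquad D_{k+1}=\big\{y\in D_k:\langle G(x_k),x_k-y\rangle\ge\tfrac12\|G(x_k)\|^2\big\},$$
and stop if $G(x_k)=0$. By (5), each of these bodies contains $x^*$ in its interior, and $\|x_{k+1}-x_k\|\ge\frac\mu2\|x_k-x^*\|$. The resulting polygon thus has length at most $c'\sqrt{n\ln n}\,R$ and converges to $x^*$. Together with Theorems 2 and 4, this shows that $\operatorname{Len}(\mathcal P)$ is $\sqrt{\min\{n,\kappa\}}$ up to logarithmic factors.

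*Remark 3* If $F=\nabla\varphi\in\mathcal P$, then the flow $\dot x=-F(x)$ has length at most $3\kappa^{1/4}R$.

To see this, note that the distance to $x^*$ is at least halved in time $T=(\ln2)/\delta$. Consider one such period, starting at distance $r>0$, and put $\rho=r\kappa^{-1/4}$. While $\varphi(x)-\varphi(x^*)>L\rho^2/2$, every $y\in\bar B(x^*,\rho)$ has $\varphi(y)<\varphi(x)$. Pseudo-monotonicity then forces $\langle F(x),y-x\rangle<0$, since otherwise $\varphi$ would be nondecreasing along the segment from $x$ to $y$. Hence
$$-\frac12\frac d{dt}\|x-x^*\|^2\ge\rho\|\dot x\|,$$
and this part of the curve has length at most $r^2/(2\rho)$. This is the classical interior ball argument; see [8].

On the rest of the period, $\int\|\dot x\|^2dt\le L\rho^2/2$, so the length is at most $\rho\sqrt{LT/2}$. The period therefore contributes at most $\frac32\kappa^{1/4}r$, and summing over the periods proves the claim. We do not know whether the exponent $1/4$ is optimal for gradients.
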